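# Sequential Learners Either Forget or Run Every Automaton: A Zero–One Law for Computation over History

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential test-time updates create joint, order-sensitive interactions among histories, but at a fixed horizon an interaction among $r$ histories has size $O(\eta^r)$. We determine when these small effects add up to reliable computation on inputs of unbounded length. Consider any analytic scalar predictor, trained on squared loss, whose gradients satisfy two rank conditions. At small step sizes and under persistent noise there are only two possibilities: the learner can respond reliably only to a bounded suffix of its input, or it can simulate every finite automaton. The first case consists of exactly two families, the predictors affine in their weights and a nonconvex family whose updates never increase hyperbolic distance. Every other learner is programmed by its data alone. It works at its given size, from almost every initialization, at every sufficiently small step size, and inside an arbitrarily small ball of weights, at a cost polynomial in the size of the automaton. The same mechanism operates in vector-valued GELU networks and in DeepLinear. It also makes interactions of arbitrarily high support dominate the prediction when inputs are spaced $\eta^{-1+o(1)}$ updates apart, and this exponent is optimal.

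## 1 Introduction

A test-time learner processes a sequence by taking gradient steps on key–value pairs, called histories (Sun et al., 2025). Anonymous (2026) argued that such a learner computes over its history, because each step changes how the next one acts. Their evidence is an expansion in the step size $\eta$. An interaction among $r$ histories first appears at order $\eta^r$, and Lie brackets describe its dependence on chronology. In their solvable model, lower-support responses exceed it in energy by a factor of order $\eta^{-2(r-1)}$.

This leaves the main question open. A nonzero Taylor coefficient does not show that a learner can carry out a computation, correct its errors, or keep working as the input grows. Which learners can do so, and what can they compute?

We answer both questions for nondegenerate analytic learners. Apart from one explicit family, the answer is read off from two histories. If the support-two coefficient vanishes identically, the learner cannot protect even one bit indefinitely against noise. If it does not vanish, the learner can run every finite automaton. The exceptional family has interactions of every support and still forgets.

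The proof has four stages:

$$\boxed{\text{support two}\longrightarrow\text{saddle and fold}\longrightarrow\text{the map }z\mapsto z^2+b\longrightarrow\text{every automaton.}}$$

**Contributions.** We prove (i) a zero–one law for the computational power of a fixed learner; (ii) a complete list of the learners on its weak side; (iii) a simulation with polynomial cost that uses one saddle and one fold; and (iv) applications to GELU networks, DeepLinear, and the visibility of high-support interactions.

Table 1: **Terminology.**

| Notion | Meaning |
|---|---|
| History | One key–value pair, processed by one update |
| Word | A finite sequence of histories, or the map it induces |
| Block | The word presented for one input letter |
| Definite language | Membership of long inputs depends only on a suffix of fixed length |
| Jet | Taylor polynomial of degree two, unless another degree is stated |

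## 2 Support Two Decides What a Learner Can Compute

A *learner* is a function $f_k(\theta)$, jointly real-analytic in the key $k\in\mathbb R^d$ and the weights $\theta\in\mathbb R^n$. Write $g_k=\nabla f_k$ and $H_k=\nabla^2f_k$. The history $(k,v)$ acts by

$$\Phi_{k,v}(\theta)=\theta+\eta\,(v-f_k(\theta))\,g_k(\theta).$$

After two histories, the coefficient of $\eta^2v_1v_2$ in the state is $H_{k_2}g_{k_1}$. This is the support-two coefficient.

The learner is *nondegenerate* if both of the following hold at some $\theta$:

- **(N1)** The gradients $g_k$ span $\mathbb R^n$ as $k$ varies.
- **(N2)** For some key $k$ and key directions $u,u'$, the vectors $g_k,\partial_ug_k,\partial_{u'}g_k$ are linearly independent.

The first condition says that no weight direction is redundant. The second says that the key can move the direction of the gradient in two independent ways.

**Robust recognition.** Fix an initial state $\theta_0$, an open ball $\Omega$ centered there, a set $D$ of histories, and $\eta$. Assign a nonempty block over $D$ to each letter of a finite alphabet. A *$\delta$-run* on an input applies the corresponding blocks in order, with an arbitrary error of norm at most $\delta$ after every update.

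A language is *recognized* if there are blocks, a number $\delta>0$, and an accepting set of weights such that every $\delta$-run stays in $\Omega$ and ends in the accepting set exactly when its input belongs to the language. The blocks depend only on the current letter, so all memory resides in the weights.

Only regular languages can be recognized (compare Casey, 1996; Maass & Orponen, 1998). If the noiseless runs on two nonempty inputs end within $\delta$ of each other, one final error makes them coincide, so the inputs have the same accepted continuations. Since $\Omega$ is bounded, there are finitely many classes of inputs.

**Two special families.** A learner is *flat* if it is affine in $\theta$. It is *hyperbolic* if, after a Euclidean isometry of the weight space,

$$f_k(\theta)=\tfrac12a_k|\theta|^2+b_k\cdot\theta+c_k,\qquad (b_k)_n=0\ \text{ for all }k,\qquad a_k\not\equiv0.\tag{1}$$

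**Theorem 2.1 (Zero–one law).** *Let $f$ be a nondegenerate learner.*

*(a) Suppose $f$ is flat or hyperbolic. For every $\theta_0$, $\Omega$ and compact $D$, and all sufficiently small $\eta$, every recognized language is definite.*

*(b) Suppose $f$ is neither. For almost every $\theta_0$ and every $\Omega$, there are a compact set $D$, a query key $q$, and constants $\eta_0,C>0$ such that every regular language is recognized at every $\eta\in(0,\eta_0)$. For a deterministic automaton with $N\ge2$ transitions, one can arrange that:*

1. *each block has length at most $CN^4\big(N^4+\log(1/\eta)\big)/\eta$;*
2. *the tolerated error is $\delta=\eta^{5/2}2^{-CN^4}$;*
3. *the blocks of all letters agree except in the value of one history;*
4. *acceptance is decided by thresholding the prediction $f_q$.*

The learner, initialization, step size, and range of keys and values are all fixed before the automaton is chosen. The input length is unrestricted.

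Under (N1), the support-two coefficient vanishes identically exactly when $f$ is flat. Hence a nondegenerate learner runs every automaton at small step sizes if and only if it generates support two and is not hyperbolic. Part (a) is proved in Appendix A. Part (b) follows from Proposition 5.1 and Theorem 5.2.

## 3 Generated Interactions Need Not Support Computation

The simplest hyperbolic learner is

$$f_k(\theta)=\tfrac12k_n|\theta|^2+\sum_{i<n}k_i\theta_i,\qquad d=n\ge3.$$

It is nondegenerate, and its losses can be nonconvex. It also passes the generation and chronology tests of Anonymous (2026) at every support. In the notation of (1), the leading coefficient of $v_1\cdots v_r$ is $a_{k_r}\cdots a_{k_2}g_{k_1}$, and

$$[\cdots[[g_{k_1},g_{k_2}],g_{k_3}],\dots,g_{k_r}]=a_{k_3}\cdots a_{k_r}\,(a_{k_2}b_{k_1}-a_{k_1}b_{k_2}).$$

Both are generically nonzero. By (N1), both survive in the predictor.

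Nevertheless, this learner only recognizes definite languages. Its small updates never increase distance in the metric $|d\theta|/\theta_n$ on the upper half-space, so noise can gradually merge any two runs. Theorem 2.1 says that this is the only way in which a nondegenerate learner can generate interactions and fail to compute with them.

## 4 One Saddle and One Fold Run Every Automaton

Let $F$ be a smooth map fixing $0\in\mathbb R^n$, and put $L=DF(0)$. Call $F$ a *saddle* if $L$ has an eigenvalue $\lambda>1$, with unit right eigenvector $t$ and left eigenvector $\ell$, such that

$$\ell t=1,\qquad \|L-\lambda t\ell\|<\frac1{2\lambda^2}.$$

There are then unique quadratic polynomials $\gamma(z)=zt+O(z^2)$ and $x(\theta)=\ell\theta+O(|\theta|^2)$ satisfying

$$F(\gamma(z))=\gamma(\lambda z)+O(z^3),\qquad x(F(\theta))=\lambda x(\theta)+O(|\theta|^3).\tag{2}$$

A map $G$ fixing $0$ is a *fold for $F$* if

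$$x(G(\gamma(z)))=\kappa z^2+O(z^3),\qquad\kappa\ne0.$$

These definitions involve only jets. A fold squares a signal of size $\varepsilon$, leaving one of size $\varepsilon^2$. Iterating the saddle restores the size and suppresses all other directions.

**Theorem 4.1 (Quadratic register).** *Let $F$ be a saddle and $G_\nu$ a smooth family such that $G_0$ is a fold for $F$ and $\mu=\partial_\nu x(G_\nu(0))|_{\nu=0}\neq0$. There is a constant $C$ with the following property.*

*Take an automaton with $N\ge2$ transitions, an integer $m\ge CN^4$, and $\varepsilon=\lambda^{-m}$. Its states can be represented by disjoint compact sets, with $0$ in the set of the initial state. For each letter, a composition of at most $CN^4$ maps $F^m\circ G_\nu$, with $|\nu|\le C\varepsilon^2$, sends the set of each state into the set of its successor.*

*This remains true if every application of $F$ or $G_\nu$ is followed by an error of norm at most $\varepsilon^3$. All intermediate points have norm at most $C\varepsilon$. The compositions for different letters differ only in their first parameter $\nu$.*

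Appendix B proves (2) and the theorem.

## 5 Every Other Learner Has a Saddle and a Fold

We first allow limits of words. A jet from $p\in\Omega$ to $p'\in\Omega$ is *realizable* if, for each tolerance, there are a compact set of histories, a compact subset of $\Omega$, and a number $T$ with this property: for every sufficiently small $\eta$, a word of at most $T/\eta$ of those histories carries $p$ exactly to $p'$ through that subset, and its jet is within the tolerance of the given one.

Realizable jets are closed under composition and under limits with fixed endpoints. A *loop* is a realizable jet with $p'=p$.

Write $J_k=g_k^\top$. The next criterion also holds for vector outputs. In that case $J_k$ is the Jacobian, the update is $\theta+\eta J_k^\top(v-f_k)$, and the readout thresholds a fixed linear function of $f_q$.

**Proposition 5.1 (Local criterion).** *Suppose the rows of the matrices $J_k$ span $\mathbb R^n$ at every point of $\Omega$. Let $F,U,V$ be loops at $\theta_0$ such that $F$ is a saddle, $U\circ V$ is a fold for $F$, and the function*

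$$k\longmapsto \ell\,DU\,J_k^\top J_k\,DV\,t\tag{3}$$

*takes both signs, with all derivatives evaluated at $\theta_0$. Then the conclusion of Theorem 2.1(b) holds for $\theta_0$ and $\Omega$.*

Condition (3) lets us correct an approximate fold to an exact one at a fixed step size. The proof is in Appendix C.

**Theorem 5.2 (Rigidity).** *If a nondegenerate learner is neither flat nor hyperbolic, the hypotheses of Proposition 5.1 hold for almost every $\theta_0$ and every sufficiently small $\Omega$.*

The proof, in Appendix D, uses three constructions.

**Pinning.** Training on predictions that the learner already makes at $\theta_0$ erases some perturbations and retains others. By nondegeneracy, we can retain a single direction and choose it from an open set.

**Folding.** We can also retain a surface. If no word folds a curve on any such surface, all Hessians $H_k$ vanish.

**Amplifying.** Move along $g_k$ while a perturbation points in one direction, turn the perturbation by pinning, and move back. The weights return, but the perturbation can grow whenever $H_k$ is not a multiple of the identity. Learners whose Hessians are all such multiples can be classified directly. This is where the hyperbolic family appears.

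## 6 The Mechanism Reaches Standard Learners and Makes High Support Visible

### 6.1 GELU networks and DeepLinear

**Theorem 6.1 (Two-layer GELU networks).** *Let $f_k=\sum_jw_j\,\mathrm{GELU}(a_j\cdot k)$, with $d\ge2$, any positive width, and any output dimension. The conclusion of Theorem 2.1(b) holds at every initialization with all $w_j,a_j\neq0$ and $a_i\ne\pm a_j$ for $i\ne j$. With scalar output, this learner is nondegenerate.*

In particular, one GELU unit with three weights runs every finite automaton.

DeepLinear, $f_k=w^\top Ak$, violates (N1). Theorem 4.1 still applies to it, with less uniformity.

**Proposition 6.2 (DeepLinear).** *Let $d\ge2$, $0<\eta\le1/2$, and $(A_0,w_0)\ne0$. At any width, DeepLinear recognizes every regular language, with $\Omega$ and $D$ allowed to depend on the language and on $\eta$. Every update used has the form $(A,w)\mapsto(A+wu^\top,w+Au)$ with $|u|\le4\eta$.*

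Both proofs are in Appendix E.

### 6.2 Spacing removes the visibility barrier

**Corollary 6.3 (Visible full support).** *In the setting of Theorem 2.1(b), fix $\tau\in(0,1)$. For all sufficiently small $\eta$, there are two blocks of length $O(\eta^{-1}\log(1/\eta))$, differing in one value, with the following property. For every $r\ge1$, after the blocks selected by $s_1,\dots,s_r\in\{\pm1\}$,*

$$|f_q-c_0-c_1s_1\cdots s_r|\le\tau|c_1|,\qquad |c_1|\asymp\sqrt\eta,$$

*where $c_0,c_1$ do not depend on $r$. The ratio of nonempty proper-support Walsh energy to full-support energy is at most $\tau^2/(1-\tau)^2$.*

Each sign still enters through one $\eta$-scaled update with a bounded value. The fixed updates between the inputs raise the full-support amplitude from $O(\eta^r)$ to order $\sqrt\eta$, on a single trajectory. The fixed-horizon bound does not apply because the spacing grows as $\eta\to0$. Such growth is necessary.

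**Proposition 6.4 (Necessary spacing).** *Fix any learner, $\Omega$, compact $D$, and query $q$. Suppose blocks of length at most $B$ recognize parity by thresholding $f_q$ with margin $\Delta$. Then $\Delta\le C_j(\eta B)^j$ for every $j\ge1$.*

Thus any margin polynomial in $\eta$ requires $B\ge\eta^{-1+o(1)}$. Both statements are proved in Appendix F.

## 7 Related Work

**Test-time learning.** The support hierarchy, its chronology contrasts, and the visibility barrier are due to Anonymous (2026). Liu et al. (2026) rewrite many test-time learners as linear attention with evolving features. Theorem 2.1 shows that the evolution of those features changes the class of robust computations.

**State tracking.** The closest results are those of Li et al. (2026). They show that strictly stable gradient updates cannot sustain parity with one update per token, and that bounded stacks with convex losses encode only aperiodic automata. Their group construction uses reflections at the stability boundary, as do Grazzi et al. (2025) and Siems et al. (2025). Our simulation works arbitrarily far below that boundary, for a prescribed nonconvex learner.

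The flat case of Theorem 2.1(a) is essentially known. Brandoit et al., as reported by Li et al. (2026), show that perturbed affine recurrences realize only definite automata. See also Chung et al. (2026) and, for stochastic noise, Maass & Sontag (1999).

**Gradient descent as a computer.** Chatziafratis et al. (2019) encode polynomial-space computations in online gradient descent. Abbe & Sandon (2020) design networks whose training emulates a given algorithm. In these constructions the model grows with the computation. Here it is fixed, and we classify the models for which simulation is possible.

**Classical mathematical connections.** Rescaling a homoclinic tangency to the quadratic family is classical (Palis & Takens, 1993); Lemma B.3 is a self-contained version with errors. Enlarging a control system by limits follows Jurdjevic & Kupka (1981). Limit maps onto manifolds of fixed points were studied by Falconer (1983). Turning a vector by many projections is the dragging form of the Zeno effect (Aharonov & Vardi, 1980). Cheng et al. (2023) show that nonlinearity suffices for interpolation in affine-invariant control families. Gradient updates lack that invariance, and the hyperbolic family shows that nonlinearity alone is insufficient here.

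## 8 Discussion and Limitations

For nondegenerate learners, historical support does not define a hierarchy of robust computational power. Outside the hyperbolic family, support two already gives everything that a bounded noisy state can do.

The theorem concerns what suitable keys and values can achieve. It does not show that outer training finds them. The constants depend on the learner and may be large, the tolerated noise is exponentially small in $N^4$, and each letter uses many updates.

The classification assumes scalar outputs, analyticity, and plain gradient steps. It does not cover momentum or the normalization layers of the released TTT-MLP. Some rank condition is needed: with one weight, small updates are increasing maps, so a repeated block converges and no predictor recognizes parity. Classifying degenerate and general vector-valued learners remains open.

## Appendix Roadmap

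Appendix A treats the two exceptional families. Appendix B builds automata from a saddle and a fold, and Appendix C implements them with actual updates. Appendix D proves rigidity and completes Theorem 2.1. Appendices E and F prove the results of Section 6.

## A Flat and Hyperbolic Learners Forget

*Proof of Theorem 2.1(a).* Suppose $f$ is hyperbolic. Use the coordinates of (1), reflected so that $(\theta_0)_n\ge0$. Choose $R$ with $\Omega\subset\{|\theta|<R\}$. The half-ball $B=\{|\theta|<R,\ \theta_n>0\}$ is geodesically convex for the hyperbolic metric $|d\theta|/\theta_n$.

Put $c(\theta)=1+\eta a_k(v-f_k(\theta))$. Direct calculation gives

$$D\Phi_{k,v}=cI-\eta g_kg_k^\top,\qquad \Phi_{k,v}(\theta)_n=c\,\theta_n.$$

For small $\eta$, we have $c\ge1/2$ and $\eta|g_k|^2\le1$ on $\overline B\times D$. Hence $\|D\Phi_{k,v}\|\le c$. Updates therefore do not increase the hyperbolic length of curves in $B$, or the distance between points of $B$. Upward translations do not increase hyperbolic distance either.

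Suppose a language is recognized with tolerance $\delta$. Call the run whose errors all equal $(\delta/2)e_n$ the reference run. After the first update, reference runs lie in $\Omega\cap\{\theta_n\ge\delta/2\}$. This set has finite hyperbolic diameter $\Lambda$.

Take nonempty inputs $u,u'$ and a common continuation $w$. On $uw$, use the reference run. On $u'w$, use the reference errors too, but after each update within $w$ also move toward the first run along the geodesic. Move by hyperbolic distance $\delta/(2R)$, or until the runs meet.

The point before each additional move is a state of a $\delta$-run, so it lies in $B$. The move therefore has Euclidean length at most $\delta/2$, and we obtain a $\delta$-run. The distance between the runs falls by $\delta/(2R)$ per update until it is zero. If $w$ has at least $2R\Lambda/\delta$ letters, the runs end at the same point. Thus $uw$ and $u'w$ receive the same answer, and the language is definite.

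If $f$ is flat, $D\Phi_{k,v}=I-\eta g_kg_k^\top$ has norm at most one for small $\eta$. The same argument works with Euclidean distance and no upward translation. □

## B The Quadratic Register

### B.1 Programs for the quadratic family

Let $Q_b(z)=z^2+b$. A *program* is a composition of such maps with $|b|\le2$. Fix $N\ge2$, and put $\rho=4^{-N}$ and $x_i=1+\rho i$ for $0\le i<N$.

**Lemma B.1 (Interpolation).** *For any $y_0,\dots,y_{N-1}\in[-2,2]$, a program of length $O(N^3)$ sends every $x_i$ to $y_i$, with all $N$ orbits in $[-2,2]$.*

*Proof.* Define $\Psi(b)=(Q_{b_N}\circ\cdots\circ Q_{b_1}(x_i))_i$. At $b=0$ all orbits lie in $[1,e^{1/2}]$, since $x_i^{2^N}\le\exp(N2^{-N})$. For $|b|_\infty\le4^{-N}$, induction shows that they move by at most $1/3$, so they remain in $[-2,2]$. On this cube the first two derivatives of $\Psi$ are bounded by $2^{O(N)}$.

The Jacobian at zero has entries

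$$\partial_{b_j}\Psi_i(0)=2^{N-j}x_i^{\,2^N-2^j}.$$

The exponents are distinct nonnegative integers. Up to sign and the column factors $2^{N-j}$, the determinant is therefore the Vandermonde determinant of the $x_i$ times a Schur polynomial. The latter is nonzero with nonnegative integer coefficients, so its value here is at least one. Hence

$$|\det D\Psi(0)|\ge\rho^{N^2/2},\qquad\|D\Psi(0)^{-1}\|\le2^{O(N^3)}.$$

By the quantitative inverse function theorem, the image of the cube contains a product of $N$ intervals of length $2^{-O(N^3)}$.

Finally, $Q_{-2}(2\cos\phi)=2\cos2\phi$. After $O(N^3)$ iterations, this map sends each of those intervals onto $[-2,2]$. It thus sends their product onto $[-2,2]^N$. □

Number the letters of an automaton $0,\dots,A-1$ and its states $0,\dots,N/A-1$. Let $0$ be the initial state, and list first the states with the same acceptance status as $0$. Write $j\cdot a$ for the successor of state $j$ under letter $a$. Put $z_j=\sqrt{\rho Aj}$. These points are at least $\rho/2$ apart.

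**Lemma B.2 (Error correction).** *There are programs $P_a$ of length $O(N^4)$, differing only in their first parameter, and an absolute constant $C_1$ with the following property. Let $0<\omega\le2^{-C_1N^4}$ and $I_j=[z_j-\omega,z_j+\omega]$. Then $P_a$ sends $I_j$ into $I_{j\cdot a}$, with orbits in $[-3,3]$, even when each step has an error of size at most $\omega^2$.*

*Proof.* Begin with $Q_{1+\rho a}$, which sends $z_j$ to $x_{Aj+a}$. The rest of the program does not depend on $a$. We follow all $N$ points $x_i$ through it.

Perform the following operation once for each followed point. Use Lemma B.1 to send that point to $0$ and the others to $\sqrt\rho,\dots,\sqrt{(N-1)\rho}$, and then apply $Q_1$. The points again occupy $x_0,\dots,x_{N-1}$ in some order, and the selected point has passed through a critical point.

After these $N$ operations, use Lemma B.1 to send the point that began at $x_{Aj+a}$ to $z_{j\cdot a}$. The resulting program has length $m_0=O(N^4)$ and satisfies

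$$P_a(z_j)=z_{j\cdot a},\qquad P_a'(z_j)=0.$$

Each $Q_b$ is $6$-Lipschitz on $[-3,3]$. For large $C_1$, all perturbed orbits from $I_j$ therefore stay in that interval, and $|P_a''|\le2^{O(m_0)}$ on $I_j$. The final error is at most $2^{O(m_0)}\omega^2\le\omega$. □

### B.2 Rescaling

We first justify (2). Write

$$F(\theta)=L\theta+B(\theta,\theta)+O(|\theta|^3),\qquad\gamma(z)=zt+z^2c,\qquad x(\theta)=\ell\theta+S(\theta,\theta).$$

Then (2) is equivalent to

$$(\lambda^2I-L)c=B(t,t),\qquad \lambda S-S(L\,\cdot,L\,\cdot)=\ell B.$$

The eigenvalue $\lambda$ is simple and all others have modulus below one. So $\lambda^2$ is not an eigenvalue, and $\lambda$ is not a product of two eigenvalues. Both equations have unique solutions, which depend continuously on the jet of $F$. Computing $x(F(\gamma(z)))$ in the two ways given by (2) also shows that $x(\gamma(z))=z+O(z^3)$.

Define $y(\theta)=\theta-\gamma(x(\theta))$. For $\varepsilon=\lambda^{-m}$, say that $\theta$ *stores* $z$ if

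$$x(\theta)=\varepsilon z/\kappa,\qquad|y(\theta)|\le\varepsilon^{5/2}.$$

**Lemma B.3 (One operation).** *Suppose $\theta$ stores $z\in[-3,3]$. Let $|b|\le2$ and $\nu=b\varepsilon^2/(\kappa\mu)$. For large $m$, the point $F^m(G_\nu(\theta))$ stores $z^2+b+O(\varepsilon^{1/2})$, and all intermediate points are $O(\varepsilon)$. Errors of norm $\varepsilon^3$ after each map are allowed.*

*Proof.* Expanding $x(\gamma(x)+y)=x$ gives $\ell y=O(|\theta||y|+|\theta|^3)$. By (2),

$$y(F(\theta))=F(\theta)-F(\gamma(x))+O(|\theta|^3)=(L-\lambda t\ell)y+O(|\theta||y|+|\theta|^3).$$

Near zero, one application of $F$ therefore satisfies

$$x'=\lambda x+O(|\theta|^3),\qquad|y'|\le\lambda^{-2}|y|+O(|\theta|^3).\tag{4}$$

Let $(X_j,Y_j)$ be the values of $(x,y)$ after $G_\nu$ and $j$ applications of $F$. Taylor's theorem gives

$$X_0=\kappa x(\theta)^2+\mu\nu+O(\varepsilon^{5/2})=\frac{\varepsilon^2}{\kappa}(z^2+b)+O(\varepsilon^{5/2}),\qquad Y_0=O(\varepsilon).$$

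As long as the preceding points have norm at most $\varepsilon^{0.9}$, equation (4) yields

$$X_j=\lambda^j\big(X_0+O(\varepsilon^{2.7})\big),\qquad|Y_j|\le\lambda^{-2j}O(\varepsilon)+O(\varepsilon^{2.7}).$$

For $j\le m$, the point $\gamma(X_j)+Y_j$ is then $O(\varepsilon)$, which closes the induction. At $j=m$ we obtain

$$X_m=\frac{\varepsilon}{\kappa}(z^2+b)+O(\varepsilon^{3/2}),\qquad|Y_m|\le\varepsilon^{5/2}.$$

The permitted errors are absorbed in these remainders. □

*Proof of Theorem 4.1.* Take $\omega=2^{-C_1N^4}$, with $C_1$ large enough that the intervals $I_j$ are at least $\rho/4$ apart. Represent state $j$ by the points that store an element of $I_j$. These sets are compact and disjoint, and $0$ stores $z_0=0$. For $m\ge CN^4$, the error in Lemma B.3 is at most $\omega^2$. Now apply Lemma B.2. □

The constants are uniform over maps that are bounded in $C^3$ on a fixed neighborhood and whose jets and coefficient $\mu$ are close to given ones.

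## C From Loops to Actual Updates

This appendix allows vector outputs and assumes the spanning hypothesis of Proposition 5.1.

**Lemma C.1 (Flows).** *Let $X=\sum_iJ_{k_i}^\top(c_i-\alpha_if_{k_i})$ be a finite sum with $\alpha_i\ge0$. If its trajectory from $p$ stays in $\Omega$ up to time $s$, then the jet of $\exp(sX)$ at $p$ is realizable.*

*Proof.* We first show that small endpoint errors can be removed. Choose $n$ keys whose Jacobian rows span at the desired endpoint $p'$. The displacement caused by one update at each key, divided by $\eta$, extends smoothly to $\eta=0$. There it is an affine surjective function of the values.

By the inverse function theorem, for small $\eta$ and states near $p'$, every displacement of norm at most $\eta$ is obtained with bounded values. A point at small distance $\xi$ from $p'$ can thus be moved exactly to $p'$ in $O(1+\xi/\eta)$ updates. Their derivatives through order two differ from those of the identity by $O(\xi+\eta)$.

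It is now enough to approximate the flow. After perturbing the coefficients and rescaling time, we may assume that the $\alpha_i$ are positive integers. Present each history $(k_i,c_i/\alpha_i)$ exactly $\alpha_i$ times. This word equals $\mathrm{Id}+\eta X+O(\eta^2)$ in $C^3$ on compact sets. Repeating it $\lfloor s/\eta\rfloor$ times approximates the flow and its first two derivatives, by convergence of Euler's method for the variational equations. □

In particular, the flow of the *zero-residual field* at $p$,

$$X_k=-J_k^\top(f_k-f_k(p)),$$

is a loop at $p$. The corresponding update fixes $p$ exactly at every step size.

*Proof of Proposition 5.1.* Translate $\theta_0$ to $0$. Let $k(\tau)$, $0\le\tau\le1$, be a segment joining keys at which (3) has opposite signs. Put $G^\tau=U\circ\exp(sX_{k(\tau)})\circ V$ and write

$$x(G^\tau(\gamma(z)))=a(\tau)z+\kappa(\tau)z^2+O(z^3).$$

Uniformly in $\tau$,

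$$a(\tau)=-s\,\ell\,DU\,J_{k(\tau)}^\top J_{k(\tau)}DV\,t+O(s^2),\qquad\kappa(\tau)=\kappa+O(s).$$

Fix $s>0$ so small that $a(0)a(1)<0$ and $\kappa(\tau)$ never vanishes. Also choose a key $q$ and an output vector $u$ with $\ell J_q^\top u\ne0$ and $u\cdot J_qt\ne0$. Both expressions are nonzero analytic functions of $(q,u)$, so such a choice exists.

Replace $F,U,V$ by words that fix $0$ and approximate their jets. Replace $\exp(sX_{k(\tau)})$ by $\lfloor s/\eta\rfloor$ zero-residual updates, and append one zero-residual update with key $q$ to the word for $G^\tau$.

For a sufficiently small fixed tolerance and all small $\eta$, the word for $F$ is a saddle. Compute $a(\tau)$ and $\kappa(\tau)$ for the new words, using this saddle. The function $a$ is continuous and still changes sign, while $|\kappa(\tau)|$ is bounded below. Some $\tau$ therefore gives an exact fold $G_0$.

Define $G_\nu$ by adding $(\nu/\eta)u$ to the value in its last update. That update becomes

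$$\theta\mapsto\theta+\eta X_q(\theta)+\nu J_q(\theta)^\top u,$$

so $|\mu|$ is bounded below independently of $\eta$.

These words have $O(1/\eta)$ updates. At $\nu=0$, each is $\mathrm{Id}+O(\eta)$ in $C^3$. The discrete Gronwall inequality gives $C^3$ bounds on a fixed neighborhood of zero, uniformly in $\eta$. It also shows that errors of size $\delta$ accumulate to $O(\delta/\eta)$ within one word. Thus Theorem 4.1 applies with uniform constants.

Choose the least $m\ge CN^4$ for which $\varepsilon^2\le\eta$. Then

$$m=O\big(N^4+\log(1/\eta)\big),\qquad\varepsilon\ge\sqrt\eta\,2^{-O(N^4)}.$$

The offsets $\nu/\eta$ are bounded, so one compact set $D$ serves all automata and all small $\eta$. Counting updates gives the stated block length. Errors $\delta\le c\eta\varepsilon^3$ are tolerated, which gives the stated noise level. Every run stays within $O(\varepsilon)$ of a fixed compact subset of $\Omega$, and hence in $\Omega$ when $C$ is large.

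Finally, a state storing $z$ satisfies

$$u\cdot f_q(\theta)=u\cdot f_q(0)+\frac{u\cdot J_qt}{\kappa}\,\varepsilon z+O(\varepsilon^2).\tag{5}$$

The intervals $I_j$ are $\rho/4$ apart, and $\varepsilon$ is much smaller than $\rho$. By the ordering of the states, a threshold separates acceptance from rejection. □

## D Proof of Rigidity

Outputs are scalar in this appendix. Write $P_E$ for orthogonal projection onto a subspace $E$.

### D.1 Good planes

A two-dimensional subspace $E$ is *good at $p$* if there are keys $k_1,\dots,k_{n-2}$ such that

- the vectors $g_{k_i}(p)$ form a basis of $E^\perp$;
- the map $k\mapsto P_Eg_k(p)$ is a submersion at every $k_i$.

Note that (N2) forces $n\ge3$. If $E$ is good, the vectors $P_Eg_k(p)$ cover a neighborhood of zero in $E$. In particular, the gradients span $\mathbb R^n$ near $p$.

**Lemma D.1.** *Almost every $p$ has a good plane. The set of pairs $(p,E)$ with $E$ good at $p$ is open.*

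*Proof.* With $u,u'$ from (N2), consider

$$\Delta_i(\theta,k_1,\dots,k_{n-2})=\det[g_{k_1},\dots,g_{k_{n-2}},\partial_ug_{k_i},\partial_{u'}g_{k_i}].$$

This function is not identically zero: choose $k_i$ by (N2), then complete its three vectors to a basis by (N1). By analyticity, the product of the $\Delta_i$ is not identically zero either. For suitable fixed keys it is nonzero at almost every $p$. The orthogonal complement of their gradients is then good.

For $(p',E')$ near a good pair $(p,E)$, the implicit function theorem gives a zero of $k\mapsto P_{E'}g_k(p')$ near each $k_i$. Independence and submersivity persist. □

### D.2 Restriction and pinning

**Lemma D.2.** *Let $\psi_1,\dots,\psi_j$ be analytic functions on an analytic Riemannian manifold, vanishing at $p$ with independent differentials. As $s\to\infty$, the flow of $-\sum_i\psi_i\nabla\psi_i$ converges near $p$, with all derivatives, to a retraction onto $M=\{\psi=0\}$. At points of $M$, its derivative is orthogonal projection onto the tangent space of $M$.*

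*Proof.* Along the flow, $\dot\psi=-\Gamma\psi$, where $\Gamma$ is the Gram matrix of the gradients. Extend the system holomorphically to a complex neighborhood of $p$ on which $\Gamma+\Gamma^*\succeq2cI$, with $c>0$. There $|\psi|$ decays at rate at least $c$, and the speed is $O(|\psi|)$.

Trajectories from a smaller complex neighborhood thus remain inside and converge uniformly. Cauchy's estimates give convergence of all derivatives. Points of $M$ are fixed, with linearized field $-\sum_i\nabla\psi_i\,d\psi_i$. The exponential of this operator converges to the stated projection. □

Fix a good plane $E$ at $p$. Put $\varphi_k=f_k-f_k(p)$ and

$$M=\{\varphi_{k_1}=\dots=\varphi_{k_{n-2}}=0\}.$$

Near $p$ this is a surface with tangent plane $E$. By Lemmas C.1 and D.2, a retraction $R$ onto $M$ is a loop. Call a map $h$ of $M$ fixing $p$ *admissible* if $h\circ R$ is a loop. Admissibility is preserved by compositions and by limits of jets.

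The maps $R\circ\exp(sX_k)|_M$ are admissible for $s\ge0$. Their derivative in $s$ at zero is

$$Y_k=-\varphi_k\nabla^M\varphi_k,$$

where the gradient uses the induced metric. Compose $m$ of these maps at time $s/m$ and let $m\to\infty$. The product formula in the Lie group of invertible jets shows that $\exp(sY_k)$ is admissible.

Since $\varphi_{k_1}$ vanishes on $M$, the functions $\varphi_{k_1+\tau u}/\tau$ converge smoothly on $M$ to $\partial_u\varphi_{k_1}$ as $\tau\to0$. Their limiting gradients at $p$ are $P_E\partial_ug_{k_1}$, and these fill $E$.

We can therefore choose such limit functions $\psi_e$, linear in $e\in E$, with $\nabla^M\psi_e(p)=e$. Define coordinates $\beta:M\to E$ by $e\cdot\beta=\psi_e$. Then $\beta(p)=0$ and $D\beta(p)=I$. Let $K(\beta)$ be the inverse metric in these coordinates, so $K(0)=I$.

Taking limits of the fields $\tau^{-2}Y_{k_1+\tau u}$ shows that the forward flow of

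$$Z_e=-\psi_e\nabla^M\psi_e=-(e\cdot\beta)K(\beta)e$$

is admissible. For $e\ne0$, Lemma D.2 gives an admissible limit $\pi_e$. It retracts onto the line $e\cdot\beta=0$, and it depends only on the line spanned by $e$.

For a unit vector $t\in E$, let $t^\perp\in E$ be a perpendicular unit vector. The *pin*

$$\Pi_t=\pi_{t^\perp}\circ R$$

is a loop with linear part $tt^\top$. Its image lies on the line $\beta\in\mathbb Rt$.

### D.3 Nonlinearity forces a fold

**Lemma D.3.** *Suppose $p$ has a good plane and some $H_k(p)$ is nonzero. Then there are a good plane $E$, a unit vector $t\in E$, and an admissible $h$ such that, in the coordinates $\beta$,*

$$\ker Dh(0)=\mathbb Rt,\qquad D^2h(0)(t,t)\ne0.$$

*Proof.* Suppose not, and fix any good plane $E$. All derivatives below are taken at $\beta=0$.

*Step 1: admissible flows do not bend lines.* Let $h_0$ be admissible with invertible derivative, and put $e=Dh_0t$. The derivative of $\pi_e\circ h_0$ has kernel $\mathbb Rt$. Our supposition gives

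$$D^2\pi_e(e,e)+D\pi_e\,D^2h_0(t,t)=0.$$

The case $h_0=\mathrm{Id}$ shows that the first term vanishes for every $e$. Hence $D^2h_0(t,t)$ is parallel to $Dh_0t$.

Apply this to the flow of any one of the fields $Y_k$ or $Z_e$, and differentiate at time zero. The quadratic part of that field, evaluated at $t$, must be parallel to $t$. Each field has the form $-\psi\nabla^M\psi$. If $\psi=e\cdot\beta+\frac12S(\beta,\beta)+O(|\beta|^3)$, the condition reads

$$\tfrac12S(t,t)\,e+(e\cdot t)\big(St+(\partial_tK)e\big)\in\mathbb Rt\qquad\text{for all }t\in E.\tag{6}$$

*Step 2: the metric is constant to first order.* For $\psi=\psi_e$ we have $S=0$. By (6) and continuity in $e$, the symmetric matrix $\partial_tK$ has range in $\mathbb Rt$. It is thus a multiple of $tt^\top$.

For an orthonormal basis $e_1,e_2$, write $\partial_{e_i}K=c_ie_ie_i^\top$. Their sum is diagonal and is a multiple of $(e_1+e_2)(e_1+e_2)^\top$. So $c_1=c_2=0$.

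*Step 3: all restricted Hessians vanish.* Take $\psi=\varphi_k|_M$, for a key with $e=P_Eg_k(p)\ne0$. Choose $e_1$ along $e$ and write $t=(a,b)$. Pairing (6) with $(-b,a)$ gives

$$2S_{12}a^3+(2S_{22}-3S_{11})a^2b-4S_{12}ab^2-S_{22}b^3=0.$$

Thus $S=0$. By Step 2 the Christoffel symbols vanish at $p$, so $S$ is the Riemannian Hessian of $\varphi_k|_M$. In terms of the second fundamental form $\mathrm{II}_E(t,t)\in E^\perp$ of $M$, this says

$$H_k(p)(t,t)+g_k(p)\cdot\mathrm{II}_E(t,t)=0.\tag{7}$$

Keys with $P_Eg_k(p)\ne0$ are dense by analyticity. Hence (7) holds for all keys.

*Step 4: vary the plane.* Fix a nonzero $t\in E$. Every nearby plane $E'$ containing $t$ is good. Because the gradients span, (7) shows that $\mathrm{II}_{E'}(t,t)$ is the same vector for all these planes. It is orthogonal to all of them, and together they span $\mathbb R^n$. It is therefore zero.

So $H_k(p)(t,t)=0$ whenever $t$ lies in a good plane. Such vectors include an open set, and all $H_k(p)$ vanish. This is a contradiction. □

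Take $E,t,h$ from the lemma. Choose a unit vector $t'\in E$ that is not orthogonal to $t$, to $D^2h(t,t)$, or to the range of $Dh$. Define

$$U=\Pi_t\circ\Pi_{t'}\circ h\circ R,\qquad V=\Pi_t.$$

The image of $V$ lies on the line $\beta\in\mathbb Rt$, and $Dh\,t=0$. Therefore

$$D(U\circ V)=0,\qquad t\cdot D^2(U\circ V)(t,t)=(t\cdot t')\big(t'\cdot D^2h(t,t)\big)\ne0.$$

Thus $U\circ V$ is a fold for every saddle with linear part $\lambda tt^\top$.

Moreover, $t^\top DU$ is a nonzero multiple of $(t^\perp)^\top$. The function (3) is then a nonzero multiple of $(t^\perp\cdot g_k)(t\cdot g_k)$. It takes both signs because the vectors $P_Eg_k$ cover a neighborhood of zero. It remains to find a loop with linear part $\lambda tt^\top$ and $\lambda>1$.

### D.4 Anisotropy forces a saddle

**Lemma D.4.** *Suppose the unit vector $t$ lies in a good plane at $p$, and some $H_k(p)$ is not a multiple of the identity. Then some loop at $p$ has linear part $\lambda tt^\top$ with $\lambda>1$.*

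*Proof.* By Lemma D.1, there are a small open spherical cap $\mathcal U$ around $t$ and a neighborhood $W$ of $p$ such that pins in all directions of $\mathcal U$ exist at every point of $W$.

Let $u,u'\in\mathcal U$ make angle $\alpha$. Compose the pins at $m+1$ equally spaced directions on the arc from $u$ to $u'$. The linear part is

$$\cos^m(\alpha/m)\,u'u^\top,$$

which tends to $u'u^\top$. We can therefore turn $u$ into $u'$ with arbitrarily small loss of length.

A quadratic form that is constant on an open subset of the sphere is a multiple of the identity. Hence there are $t_1,t_2\in\mathcal U$ with $H_k(t_1,t_1)>H_k(t_2,t_2)$. Let $\Psi=\exp(sg_k)$ and

$$J=D\Psi(p)=I+sH_k(p)+O(s^2).$$

For small $s>0$, we have $\Psi(p)\in W$ and $|Jt_1|>|Jt_2|$, and the directions of both vectors $Jt_i$ lie in $\mathcal U$. Both $\Psi$ and its inverse are realizable by Lemma C.1.

Now apply $\Pi_{t_1}$, apply $\Psi$, turn the direction of $Jt_1$ into that of $Jt_2$, apply $\Psi^{-1}$, and turn $t_2$ into $t_1$. This is a loop at $p$ with linear part $\lambda_1t_1t_1^\top$. The factor $\lambda_1$ can be made arbitrarily close to $|Jt_1|/|Jt_2|$, so we may take $\lambda_1>1$.

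Repeat this loop $j$ times, with $\Pi_t$ before and after. The linear part is $\lambda_1^j(t\cdot t_1)^2tt^\top$. Since $t\cdot t_1\ne0$, a large $j$ suffices. □

### D.5 The remaining learners

*Proof of Theorem 5.2.* Suppose some $H_k(\theta)$ is not a multiple of the identity. By analyticity, the same holds at almost every $\theta$. Lemmas D.1, D.3 and D.4 then give the required loops.

Otherwise $H_k(\theta)=a_k(\theta)I$ everywhere. For $i\ne j$,

$$\partial_ja_k=\partial_j\partial_i^2f_k=\partial_i(\partial_i\partial_jf_k)=0.$$

So $a_k$ does not depend on $\theta$, and $f_k=\frac12a_k|\theta|^2+b_k\cdot\theta+c_k$.

Suppose the vectors $(a_k,b_k)$ span $\mathbb R^{n+1}$. Then some Hessian is nonzero, and Lemma D.3 applies at almost every $p$. Also, the field $\theta-p$ is a linear combination of the $g_k$. Its flow, a dilation about $p$, is a loop by Lemma C.1. Composing it with $\Pi_t$ gives the required saddle.

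Finally, suppose these vectors do not span. Then $\alpha a_k+\xi\cdot b_k=0$ for all $k$, for some $(\alpha,\xi)\ne0$. If $a_k\equiv0$, the learner is flat. Otherwise $\xi\ne0$, and we may normalize $|\xi|=1$. Move the origin to $\alpha\xi$. The new linear coefficient $b_k+\alpha a_k\xi$ is orthogonal to $\xi$. Rotating $\xi$ to $e_n$ gives (1), so the learner is hyperbolic. □

Together with Proposition 5.1, this proves Theorem 2.1(b), since a construction in a smaller ball also works in a larger one.

## E GELU Networks and DeepLinear

### E.1 Proof of Theorem 6.1

Let $\sigma=\mathrm{GELU}$ and let $\phi$ be the standard normal density. Then $(\sigma(z)/z)'=\phi(z)$ and $\sigma''(z)=(2-z^2)\phi(z)$.

**Independence.** We claim that the functions $k^\alpha\sigma^{(|\alpha|)}(a_j\cdot k)$, over all units $j$ and multi-indices $|\alpha|\le3$, are linearly independent. Suppose

$$\sum_j\sum_{m=0}^3P_{j,m}(k)\,\sigma^{(m)}(a_j\cdot k)=0,$$

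with $P_{j,m}$ homogeneous of degree $m$. Set $k=su$, where the numbers $c_j=a_j\cdot u$ are nonzero and have distinct absolute values. Such $u$ are dense.

Divide by $s$ and differentiate in $s$. The $(j,m)$ term becomes $P_{j,m}(u)\phi(c_js)$ times a polynomial of degree exactly $2m$. Gaussians with distinct variances are independent over polynomials, as their decay rates show. Hence every $P_{j,m}(u)$ vanishes, proving the claim.

By duality, a finite sum $\psi(a)=\sum_ic_i\sigma(a\cdot k_i)$ can have arbitrary derivatives through order three at all the initial $a_j$. For any output vector $u$, the function

$$\sum_j(u\cdot w_j)\,\psi(a_j)\tag{8}$$

is a linear combination of the functions $u\cdot f_{k_i}$. Prescribing values and first derivatives of $\psi$ shows that the Jacobian rows span the weight space.

**Available loops.** Choose $u\cdot w_1=1$ at initialization, and let $y$ be the displacement of $a_1$. Make $\psi$ agree through order three with a homogeneous polynomial $\chi(y)$ at $a_1$, and with zero at the other units.

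If $\chi=\frac12y^\top Sy$, the time-one gradient flow of (8) is a loop whose linear part is $e^S$ on $y$ and the identity elsewhere. Positive definite matrices generate all matrices of positive determinant, so every such matrix on $y$ occurs as a linear part. If $\chi$ is cubic, the resulting loop has jet $\mathrm{Id}+\nabla\chi$.

**The saddle.** Let $e_1,e_2$ be the first two coordinate directions of $y$. Zero-residual training on a spanning set of keys gives loops with linear part $e^{-sA}$, where $A\succ0$. Let $Z$ stretch $e_1$ by the factor $\zeta$ defined by $\zeta^2e_1^\top e^{-sA}e_1=2$.

The matrix $Ze^{-sA}Z$ is the linear part of a loop. It is positive semidefinite, its $(e_1,e_1)$ entry is $2$, and its compression to $e_1^\perp$ tends to zero. It therefore tends to $2e_1e_1^\top$. For large $s$ we obtain a saddle with $\ell=t^\top$ and $t$ close to $e_1$.

**The fold.** Some rotation $O$ of the $(e_1,e_2)$ plane, by an angle close to $\pi/2$, satisfies $t\cdot Ot=0$. Let $U$ be a loop with linear part $O$, followed by the loop with $\chi=c\,y_1y_2^2$. Let $V=\mathrm{Id}$.

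The linear coefficient of $x\circ U\circ\gamma$ vanishes. Its quadratic coefficient is affine in $c$, with slope close to one. So some $c$ gives a fold. As $s\to\infty$, the function (3) converges pointwise to

$$-|w_1|^2\sigma'(a_1\cdot k)^2k_1k_2,$$

which takes both signs. Proposition 5.1 applies.

**Nondegeneracy.** For scalar output, (N1) was shown above. The gradient coordinates of the first unit are $(\sigma(z),w_1\sigma'(z)k)$, with $z=a_1\cdot k$. Take $k$ parallel to $a_1$, and differentiate in $k$ along $a_1$ and along a perpendicular direction. The three vectors in (N2) are independent whenever $\sigma'(z)$ and the Wronskian of $\sigma(z)$ and $z\sigma'(z)$ are nonzero. This holds for almost every $z$. □

### E.2 Proof of Proposition 6.2

Call a map *available* if it is a locally uniform limit of words. Available maps are closed under composition and limits. Put

$$\Lambda_u(A,w)=(A+wu^\top,\ w+Au).$$

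The update with key $\tau u$ and value $1/(\eta\tau)$ tends to $\Lambda_u$ as $\tau\to0$. We use these maps only with $|u|\le\eta$.

The limit of $(\Lambda_{se_j/m})^m$ is a *boost*: it multiplies $w\pm Ae_j$ by $e^{\pm s}$ and fixes the other columns of $A$. Also, the composition of $\Lambda_{-\eta e_j}\circ\Lambda_{\eta e_j}$ over all $j$ is the map $(A,w)\mapsto(\alpha A,\alpha^dw)$, where $\alpha=1-\eta^2$.

Apply a boost along $e_1$ and then this last map $m$ times, with $e^s\alpha^m=2c$ fixed. Since $d\ge2$, letting $m\to\infty$ gives the available map

$$\mathcal R_c(A,w)=\big(c\,(w+Ae_1)e_1^\top,\ 0\big),\qquad c>0.$$

The same construction works with $-e_1$ in place of $e_1$.

Choose axes so that $w_0+A_0e_1\ne0$. Put $c_0=|w_0+A_0e_1|^{-1}$ and

$$\xi(A,w)=c_0^2\,|w+Ae_1|^2.$$

After $\mathcal R_{c_0}$, the state is $(ye_1^\top,0)$ with $|y|^2=\xi$. Boosts along $e_1$ and then $e_2$, each with $\sinh s=1$, give

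$$A=y(\sqrt2e_1+e_2)^\top,\qquad w=\sqrt2\,y.$$

One actual update with history $(e_2,\sqrt2v)$ now produces

$$w-Ae_1=\sqrt2\,\eta\,(v-\xi)\,y.$$

Finish with the version of $\mathcal R_c$ along $-e_1$. The whole composition ends in a state of the form $(y'e_1^\top,0)$ and acts on $\xi$ by

$$\xi\longmapsto c'\,\xi(v-\xi)^2,$$

where $c'>0$ and $v$ are arbitrary. In particular, we obtain

$$F(\xi)=\xi^3,\qquad G_\nu(\xi)=\tfrac14(1+\nu)\,\xi(3-\xi)^2.$$

At $\xi=1$ these satisfy Theorem 4.1 in dimension one, with $\lambda=3$, $\kappa=-3/4$ and $\mu=1$.

Let $C_j$ be the resulting sets near $1$. For a sufficiently large $R$, represent state $j$ by the compact set

$$\{(A,w):\ |(A,w)|\le R,\ \xi(A,w)\in C_j\}.$$

Theorem 4.1 allows a final error, so the available map for each letter sends each such set into the interior of its successor. This property persists for a sufficiently accurate word and sufficiently small per-update errors.

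Updates approximating $\Lambda_u$ can be kept to size at most $2\eta$. The other updates have size $\sqrt2\eta|v-\xi|<4\eta$, since $v\in\{0,3\}$ and $\xi$ is close to one. □

## F Visibility and Spacing

*Proof of Corollary 6.3.* Use the parity automaton, for which $N=4$. In Lemma B.2, choose a fixed $\omega$ that is small relative to $\tau$. For all sufficiently small $\eta$, the construction in Appendix C works with this $\omega$ and has $\varepsilon\asymp\sqrt\eta$.

After every block, the stored number is within $\omega$ of $z_0$ or $z_1$, according to the parity. Equation (5) gives the stated approximation. The full-support Walsh coefficient then has modulus at least $(1-\tau)|c_1|$. By Parseval's identity, the nonempty proper supports have total energy at most $\tau^2c_1^2$. □

*Proof of Proposition 6.4.* Fix $j$. The margin is bounded because $f_q$ is bounded on $\Omega$, so we may assume that $\eta B$ is small. Let $\Psi$ be the block map of the letter that flips parity. On a fixed compact neighborhood of $\overline\Omega$, we have $\Psi=\mathrm{Id}+O(\eta B)$ in $C^j$.

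Define $\mathcal Dh=h\circ\Psi-h$. On successively smaller neighborhoods of $\overline\Omega$, the mean value theorem and chain rule give

$$\|\mathcal Dh\|_{C^{i-1}}\le C\eta B\,\|h\|_{C^i},\qquad1\le i\le j.$$

Let $h$ be $f_q$ minus the threshold. Then $|\mathcal D^jh(\theta_0)|\le C_j(\eta B)^j$. On the other hand,

$$\mathcal D^jh(\theta_0)=\sum_{i=0}^j(-1)^{j-i}\binom ji\,h(\Psi^i\theta_0).$$

The numbers $h(\Psi^i\theta_0)$ alternate in sign and have modulus at least $\Delta$. The sum therefore has modulus at least $2^j\Delta$. □
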